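# Gaussian Gradient and Objective Perturbation Are Suboptimal for Coefficientwise Error in High-Privacy Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the largest coefficient error $\|\widehat\theta-\theta^*\|_\infty$ in $(\varepsilon,\delta)$-differentially private linear quantile regression. There are $n$ records and $d$ bounded, well-conditioned, sub-Gaussian features. The parameter is bounded, and the error density is Lipschitz and positive at the quantile. Take $\varepsilon\le1$, $\delta=n^{-3}$ and $\max\{3,n\varepsilon^2\}\le d\le n\varepsilon$.

Consider algorithms that adaptively combine Gaussian gradient perturbation and Gaussian objective perturbation, with arbitrary smoothing and post-processing. Their transcripts must be private, have polynomial length, and obey a mild sensitivity budget. We prove that the best error in this class is
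$$\widetilde\Theta\Big(\frac{\sqrt d}{n\varepsilon}+\Big(\frac d{n\varepsilon}\Big)^2\Big).$$
The second term is not a cost of privacy itself. One pass of SGD on the smoothed loss, with noise added only to the output, has error $\widetilde O(\frac{\sqrt d}{n\varepsilon}+\frac dn)$. This is minimax optimal up to logarithms when $d\le\varepsilon^{-2}$. For $d=n^{2/3}$ and $\varepsilon=n^{-1/3}$, the two errors are $\Omega(1/\ln^2n)$ and $\widetilde O(n^{-1/3})$.

## 1. Introduction

Linear quantile regression estimates the minimizer $\theta^*$ of $\mathbb E[c_r(y-\theta^\top x)]$, where $c_r(u)=ru^++(1-r)(-u)^+$. Its coefficients are usually read one at a time. A slope measures the effect of one feature on the $r$-th quantile. With centered features, the intercept is a newsvendor's average optimal order.

Chen & Chua (2023) studied this problem under differential privacy (DP). They smooth $c_r$ by convolution with a kernel and then apply DP-SGD or objective perturbation. Put
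$$\rho:=\frac d{n\varepsilon}.$$
Their Theorem 4.5 bounds the Euclidean error of objective perturbation, with a privacy term of order $\sqrt\rho$ up to logarithms. They emphasize the freedom to choose the kernel and the bandwidth. We ask how accurate the individual coefficients can become when this freedom is used fully, with repeated runs and bias corrections allowed.

Later work obtained faster Euclidean rates. Zhao et al. (2024) analyze noisy gradient descent on the smoothed loss and obtain a privacy term of order $\rho$, up to logarithms. This order is necessary even with Gaussian errors (Cai et al. 2021). Shen et al. (2025) study private estimation and inference in high-dimensional quantile regression. A Euclidean error of $\rho$ would allow an error of $\rho/\sqrt d$ in every coefficient. We show that the two standard methods cannot always achieve this.

Other works compare or restrict types of private algorithms. Dwork et al. (2025) compute the limiting errors of specific output, objective and gradient perturbation algorithms for smooth losses when $d\asymp n$. They find that either of the first two can be the better one. Menart & Nikolov (2025) prove running-time lower bounds for methods that use private gradient oracles. Cheu & Ullman (2021) separate the shuffle and pan-private models from central DP. We know of no earlier statistical lower bound that covers all adaptive combinations of gradient and objective perturbation and exceeds the central DP rate.

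### 1.1. Our Contributions

The main contribution is a lower bound (Theorem 3.5). It applies to *gradient–objective protocols* (Definition 3.1), which include both algorithms of Chen & Chua with every kernel and bandwidth. Assume $\varepsilon\le1$, $\delta\le n^{-3}$ and $C\ln^2n\le d\le n\varepsilon$. Then every such protocol with a private transcript of polynomial length has error $\Omega(\rho^2/\ln^2n)$ on one prescribed coefficient. For the intercept, this holds with a known isotropic feature distribution and errors independent of the features. For a slope, it holds with errors that depend on one binary feature.

Second, under Assumption 2.2, we show that the bound is tight up to logarithms when $d\ge n\varepsilon^2$. We also show that a linear-time output perturbation algorithm avoids it (Theorems 3.3 and 3.4, Corollary 4.1). The gap is polynomial when $d$ exceeds both $n\varepsilon^2$ and $(n\varepsilon)^{2/3}$ by a polynomial factor. This requires $\varepsilon\to0$, and we claim no gap for constant $\varepsilon$.

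Several ingredients have precedents. Adding noise to the output of SGD is an established technique (Wu et al. 2017, Feldman et al. 2020), also in combination with smoothing (Bassily et al. 2021). Our coefficientwise analysis linearizes the recursion, as in Polyak & Juditsky (1992). Oscillating alternatives are classical in deconvolution (Fan 1991), and Mammen (1996) studied how estimating many slopes distorts the residual distribution. The lower bound uses the score calculation of Cai et al. (2023) and a near-orthogonality argument familiar from statistical queries (Blum et al. 1994). The new step is Lemma 3.8, which makes that argument applicable to adaptive private protocols. Appendix A contains the proofs.

**Notation:** Positive constants $c,C$ depend only on $r$ and on the constant $\kappa$ below. The symbols $\widetilde O,\widetilde\Theta$ hide powers of $\ln(n/\delta)$. We write $\Phi$ for the standard normal cdf and $\varphi$ for the standard normal density in any dimension. Throughout, $n$ is sufficiently large and
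$$0<\varepsilon\le1,\qquad0<\delta\le n^{-3},\qquad3\le d\le n\varepsilon.\tag{1}$$

## 2. Preliminaries

Fix $r\in(0,1)$ and a constant $\kappa$ that is sufficiently large in terms of $r$. A record is $z=(x,y)$ with $\|x\|_2\le\kappa\sqrt d$ and $y\in\mathbb R$.

**Definition 2.1** (Differential privacy)**.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in\mathcal A]\le e^\varepsilon\Pr[\mathcal M(D')\in\mathcal A]+\delta$$
for every event $\mathcal A$ whenever $D'$ is obtained from $D$ by replacing one record.

**Assumption 2.2.** The records are i.i.d. with $y=\theta^{*\top}x+u$ and $\|\theta^*\|_2\le1$. Moreover:

1. $x_1=1$, $\mathbb Ex_j=0$ for $j\ge2$, and $\mathbb Exx^\top\succeq I/\kappa$.
2. Given $x$, the error $u$ has a cdf $F(\cdot|x)$ and a $\kappa$-Lipschitz density $f(\cdot|x)$, with $F(0|x)=r$ and $f(0|x)\ge1/\kappa$.
3. $\mathbb E\exp((v^\top x)^2/\kappa^2)\le2$ for every unit vector $v$.

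Let $\mathcal P$ be the class of these distributions. Items 1 and 2 are the conditions of Chen & Chua's Assumption 4.1. Item 3 is additional.

We use three known facts.

**Lemma 2.3** (Dwork & Roth 2014, Theorem A.1)**.** *Let $\sigma_0=\sqrt{8\ln(1.25/\delta)}/\varepsilon$. Adding $N(0,\sigma_0^2S^2I)$ noise to a statistic of Euclidean sensitivity $2S$ is $(\varepsilon,\delta)$-DP.*

**Lemma 2.4** (Hardt et al. 2016)**.** *If $\ell$ is convex and $\nabla\ell$ is $(2/\eta)$-Lipschitz, then $\theta\mapsto\theta-\eta\nabla\ell(\theta)$ is $1$-Lipschitz.*

**Lemma 2.5** (Gaussian isoperimetry, Borell 1975, with the coarea formula)**.** *Let $\gamma=N(0,\sigma^2I_p)$, $0\le\phi\in W^{1,1}(\gamma)$ and $\mathcal I=\varphi\circ\Phi^{-1}$. Then $\sigma\int\|\nabla\phi\|_2\,d\gamma\ge\int_0^\infty\mathcal I(\gamma\{\phi>t\})\,dt$.*

Mills' inequality gives $\mathcal I(q)\ge q\,\Phi^{-1}(1-q)$. Consequently,
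$$\gamma\{\phi>0\}\le4^{-p}\quad\Longrightarrow\quad\sigma\int\|\nabla\phi\|_2\,d\gamma\ge c\sqrt p\int\phi\,d\gamma.\tag{2}$$

## 3. Private Algorithms and Their Limits

We first define the class of protocols. We then give two upper bounds, followed by the lower bounds.

### 3.1. Gradient–Objective Protocols

**Definition 3.1.** A *gradient–objective (GO) protocol* produces a transcript $o=(o_1,\dots,o_T)$. The messages have fixed dimensions, whose sum $m$ is the *length*. Each round uses a fresh $\xi\sim N(0,I)$ and has one of the two forms below. The form, and all choices within it, may depend measurably on earlier messages.

- **Gradient round.** Choose a batch size $b$ and maps $q_1,\dots,q_n$ from records to the Euclidean unit ball. A uniform $b$-subset $B\subseteq[n]$ is drawn and kept secret. The message is $\sum_{l\in B}q_l(z_l)+\xi$. Record $i$ is charged $\mu=\frac bn\sup_z\|q_i(z)\|_2$.

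- **Objective round.** Choose $\lambda>0$, a center $\theta_0$, a feature map $A$, and convex functions $\phi_z:\mathbb R\to\mathbb R$ with Lipschitz derivatives. The message is the unconstrained minimizer of
$$\sum_l\phi_{z_l}(\theta^\top A(z_l))+\tfrac\lambda2\|\theta-\theta_0\|_2^2+\xi^\top\theta.$$
Every record is charged a number $\mu\le1$ such that $|\phi_z'|\,\|A(z)\|_2\le\mu$ and $\phi_z''\,\|A(z)\|_2^2\le\lambda\mu$ for all $z$.

Along every transcript, the squared charges of each record must sum to at most $\ln n$. The estimate is an arbitrary, possibly randomized, function of $o$. The protocol is *private* if $o$ is $(\varepsilon,\delta)$-DP.

The budget on charges is loose. After rescaling its noise to unit variance, Chen & Chua's Algorithm 1 has fewer than $n^2$ gradient rounds, each with $b=1$ and charge at most $1/n$. Its privacy proof composes over steps, so it covers the transcript. Their Algorithm 2 is a single objective round.

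The definition also allows clipping, noisy Hessians, noisy residual histograms, learned bandwidths, higher-order kernels in gradient rounds, and debiasing by further noisy averages. It does not cover output perturbation, the exponential mechanism, or algorithms whose privacy depends on hiding their iterates.

### 3.2. Two Algorithms

Let $\ell_h$ be the quantile loss convolved with the uniform density on $[-h,h]$, and let $\mathcal L_h$ be its expectation. If $\mathcal K$ is the cdf of the uniform law on $[-1,1]$, then
$$\nabla\ell_h(\theta;z)=\big(\mathcal K((\theta^\top x-y)/h)-r\big)x.$$
This gradient has norm at most $\kappa\sqrt d$ and is $\kappa^2d/(2h)$-Lipschitz. Let $\Pi$ be the projection onto the Euclidean ball of radius 2. Both upper bounds follow from one lemma.

**Lemma 3.2.** *There are constants $\eta_0,C_1$ with the following property. Under Assumption 2.2, let $\theta_0=0$ and*
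$$\theta_{t+1}=\Pi\big(\theta_t-\eta(\nabla\mathcal L_h(\theta_t)+\xi_t)\big),$$
*where $\mathbb E[e^{v^\top\xi_t}\mid\text{past}]\le e^{\nu^2\|v\|_2^2/2}$ for all $v$. If $\eta\le\eta_0$, $h\le1$ and $\eta T\ge C_1\ln n$, then*
$$\mathbb E\|\theta_T-\theta^*\|_2^2\le C(d\eta\nu^2+h^4+n^{-2}),$$
$$\mathbb E\|\theta_T-\theta^*\|_\infty\le C\big(\sqrt{\eta\nu^2\ln d}+d\eta\nu^2+h^2+n^{-2}\big).$$

The term $d\eta\nu^2$ enters in the same way as the squared bandwidth $h^2$. Noise in the iterates thus acts as additional smoothing. The first algorithm keeps the privacy noise out of the iterates.

**Algorithm 1** One-pass SGD with output noise

1. Set $\eta=C_1(\ln n)/n$, $h=\kappa^2d\eta/4$ and $\theta_0=0$.
2. For $t=1,\dots,n$, set $\theta_t=\Pi(\theta_{t-1}-\eta\nabla\ell_h(\theta_{t-1};z_t))$.
3. Return $\widehat\theta=\theta_n+\sigma_0\eta\kappa\sqrt d\,\xi$, where $\xi\sim N(0,I_d)$.

**Theorem 3.3.** *Assume (1). Algorithm 1 is $(\varepsilon,\delta)$-DP and uses $O(nd)$ arithmetic operations. For every distribution in $\mathcal P$,*
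$$\mathbb E\|\widehat\theta-\theta^*\|_\infty\le C\mathcal E,\qquad\mathcal E:=\frac{\ln n}{\sqrt n}+\frac{d\ln n}n+\frac{\sqrt{d\ln(1/\delta)}\,\ln^{3/2}n}{n\varepsilon}.$$

The second algorithm is noisy gradient descent on $O(\ln n)$ disjoint blocks of records.

**Theorem 3.4.** *Assume (1). There is a private GO protocol of length $O(d\ln n)$ such that, for every distribution in $\mathcal P$,*
$$\mathbb E\|\widehat\theta-\theta^*\|_\infty\le C\big(\mathcal E+\rho^2\ln^2n\,\ln(1/\delta)\big).$$

### 3.3. Lower Bounds

Our main theorem shows that the extra term cannot be removed within the class.

**Theorem 3.5.** *Assume (1). Consider a private GO protocol of length $m$, and put $\Lambda=\ln n\cdot\ln(mn)$. If $d\ge C\Lambda$, then for the intercept ($j=1$) and for the slope $j=2$,*
$$\sup_{\mathcal P}\mathbb E|\widehat\theta_j-\theta_j^*|\ge\frac c\Lambda\Big(\frac d{n\varepsilon}\Big)^2.$$
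*The bound holds with $x_2,\dots,x_d$ independent uniform signs. For $j=1$ the error $u$ can be taken independent of $x$. For $j=2$ its law can be taken to depend only on $x_2$.*

We also need a bound for unrestricted algorithms. Its order is known from linear regression (Cai et al. 2021), and it follows quickly from our lemmas.

**Proposition 3.6.** *Assume (1). Every $(\varepsilon,\delta)$-DP estimator satisfies $\sup_{\mathcal P}\mathbb E\|\widehat\theta-\theta^*\|_2\ge c\rho$. Hence $\sup_{\mathcal P}\mathbb E\|\widehat\theta-\theta^*\|_\infty\ge c\sqrt d/(n\varepsilon)$.*

**The hard family.** Let $f_0$ be the density of $N(-\Phi^{-1}(r),1)$, whose $r$-th quantile is zero. For a frequency $\omega\ge1$, define
$$\psi(u)=e^{-u^2}\cos(\omega u),\qquad f_a=f_0+a\psi',\qquad0\le a\le\bar a:=c_0/\omega^2.$$
Put $p=d-2$ and $x=(1,x_2,w)$, where $(x_2,w)$ is uniform on $\{\pm1\}^{1+p}$. Set $\iota\equiv1$ if $j=1$, and $\iota=\mathbb 1\{x_2=1\}$ if $j=2$. Under $P_{\beta,a}$, the variable $y-\beta^\top w$ has density $f_{a\iota}$ given $x$. The slopes are drawn from the prior
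$$\beta\sim\gamma:=N(0,s^2I_p/p),\qquad s:=c_1\rho.$$
Here $c_0$ and $c_1\le1/8$ are small constants depending only on $r$.

Changing $a$ from $0$ to $\bar a$ moves $\theta_j^*$ by order $\omega^{-2}$. To detect the oscillation, a protocol needs residuals accurate to about $1/\omega$. The first lemma says that a private output leaves $\beta$ uncertain at scale $s$.

**Lemma 3.7.** *Draw $\beta\sim\gamma$, and let $o$ be the output of an $(\varepsilon,\delta)$-DP algorithm on at most $n$ i.i.d. records from $P_{\beta,a}$. Let $g(o,\cdot)$ be the posterior density of $\beta$ relative to $\gamma$. Then*
$$\Pr[g(o,\beta)>8^p]\le8^{-p}+Cn\delta.$$

The second lemma says that a GO protocol examines a record through only a few functions, which the transcript determines. Fix an index $i$ and a reference record $z_0$, and let $D_{-i}$ be the other records. Let $L(o,D_{-i},z)$ be the density of $o$ when $z_i=z$, divided by its density when $z_i=z_0$.

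**Lemma 3.8.** *For every GO protocol of length $m$, there is a function $\widetilde L(o,D_{-i},z)$ with two properties.*

1. *For all $D_{-i}$ and $z$, we have $\mathbb E|L-\widetilde L|^2\le n^{-6}$ and $\mathbb E\widetilde L^2\le n^C$, where $o$ is generated with $z_i=z_0$.*
2. *For each $o$, there is a linear space $V_o$ of dimension at most $R=e^{C\Lambda}$ that contains $\widetilde L(o,D_{-i},\cdot)$ for every $D_{-i}$.*

Oscillations belonging to well-separated values of $\beta$ are nearly orthogonal. A small space chosen without accurate knowledge of $\beta$ therefore misses the true oscillation. This yields the third lemma.

**Lemma 3.9.** *There are constants $C_2,C_3,C_4\ge1$ with the following property. Set $Q=C_2\Lambda$ and $\omega=C_3\sqrt Q/s$, and suppose $p\ge C_4Q$. Then the transcript laws of a private GO protocol under $a=0$ and $a=\bar a$, with $\beta\sim\gamma$, are within total variation distance $C/n$.*

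Algorithm 1 escapes this argument because it evaluates each record at a hidden iterate. When $d\gg n\varepsilon^2$, that iterate can be much closer to $\theta^*$ than any private output.

## 4. Applications

### 4.1. Private Quantile Regression

**Corollary 4.1.** *Fix $k\ge3$. Assume (1), $\delta=n^{-k}$ and $d\ge n\varepsilon^2$. Then the minimax value of $\mathbb E\|\widehat\theta-\theta^*\|_\infty$ over $\mathcal P$ is as follows.*

1. *Among private GO protocols of length at most $n^k$, it is $\widetilde\Theta\big(\frac{\sqrt d}{n\varepsilon}+(\frac d{n\varepsilon})^2\big)$.*
2. *Among all $(\varepsilon,\delta)$-DP estimators, it is $\widetilde O\big(\frac{\sqrt d}{n\varepsilon}+\frac dn\big)$. If $d\le\varepsilon^{-2}$, it is $\widetilde\Theta\big(\frac{\sqrt d}{n\varepsilon}\big)$.*

In Euclidean norm over $\mathcal P$, Lemma 3.2 gives both algorithms the error $\widetilde O(\sqrt{d/n}+\rho)$, so there is no separation there. One appears when the features have unequal scales.

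To see this, multiply the sign features $x_2,\dots,x_d$ by $\sqrt d$. Chen & Chua's Assumption 4.1 still holds, with smallest eigenvalue 1 and $\|x\|_2\le d$. If $\Delta$ is the error in the original coordinates, the new Euclidean error is
$$\Big(\Delta_1^2+d^{-1}\sum_{j\ge2}\Delta_j^2\Big)^{1/2}\in\big[\,|\Delta_1|,\ \sqrt2\|\Delta\|_\infty\big].$$
A known rescaling maps GO protocols to GO protocols. Theorems 3.3 and 3.5 therefore also separate the two classes in Euclidean error on this design.

### 4.2. The Private Newsvendor

When $r$ is the critical ratio, the optimal order at features $x$ is $\theta^{*\top}x$. Its average is $\theta_1^*$, because the features are centered. Under the conditions of Theorem 3.5, a private GO protocol estimates this average with worst-case error $\Omega(\rho^2/\Lambda)$. This holds even if the protocol reports nothing else and the demand noise is i.i.d. Algorithm 1 estimates it with error $O(\mathcal E)$ while releasing the whole ordering rule.

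## 5. Conclusions and Future Directions

In the regime of Corollary 4.1, the best coefficientwise error of Gaussian gradient and objective perturbation is $\rho/\sqrt d+\rho^2$, up to logarithms. No kernel, bandwidth or bias correction within Definition 3.1 improves this. Moving the noise to the output removes the term $\rho^2$.

We have not optimized the logarithms or studied the necessity of the non-private term $d/n$. It would also be interesting to know whether the exponential mechanism with an additive score obeys the same lower bound.

## A. Proofs

Unmarked vector norms are Euclidean.

### A.1. Proof of Lemma 3.2

Write $\Delta=\theta-\theta^*$, so that $\|\Delta\|\le3$ on the ball. Put $H=\mathbb E[f(0|x)xx^\top]$. A $\kappa$-Lipschitz density is at most $\sqrt\kappa$, so $cI\preceq H\preceq CI$. With $U$ uniform on $[-1,1]$,
$$\nabla\mathcal L_h(\theta)=\mathbb E\big[\big(F(\Delta^\top x+hU|x)-F(0|x)\big)x\big].$$
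Taylor's formula and the bounded third moments of one-dimensional projections of $x$ give
$$\|\nabla\mathcal L_h(\theta)-H\Delta\|\le C(\|\Delta\|^2+h^2),\qquad\|\nabla\mathcal L_h(\theta)-\nabla\mathcal L_0(\theta)\|\le Ch^2.\tag{3}$$

Since $f(t|x)\ge1/(2\kappa)$ for $|t|\le1/(2\kappa^2)$, we have
$$t\big(F(t|x)-F(0|x)\big)\ge c\min\{t^2,|t|\}.$$
By the Paley–Zygmund inequality, $|\Delta^\top x|\ge c\|\Delta\|$ with probability at least $c$. Thus $\Delta^\top\nabla\mathcal L_0(\theta)\ge c\|\Delta\|^2$. Together with (3), this gives
$$\Delta^\top\nabla\mathcal L_h(\theta)\ge c\|\Delta\|^2-Ch^4,\qquad\|\nabla\mathcal L_h(\theta)\|\le C(\|\Delta\|+h^2).\tag{4}$$

Let $\pi_t$ be the vector removed by the projection at step $t$. If it is nonzero, then $\|\theta_{t+1}\|=2$ and $\pi_t$ is a positive multiple of $\theta_{t+1}$. Hence $\pi_t^\top\Delta_{t+1}\ge\|\pi_t\|$, and
$$\|\Delta_{t+1}+\pi_t\|^2\ge\|\Delta_{t+1}\|^2+2\|\pi_t\|.$$
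Put $M_t=\mathbb E\|\Delta_t\|^2$. Expand the square on the left, and use (4) and $\mathbb E\|\xi_t\|^2\le d\nu^2$. For small constants $\eta_0$ and $c_2$,
$$M_{t+1}+2\mathbb E\|\pi_t\|\le(1-2c_2\eta)M_t+C\eta(d\eta\nu^2+h^4).$$
Decreasing these constants if necessary, we also have $\|I-\eta H\|_{\rm op}\le\alpha:=1-c_2\eta$. Multiply the last display by $\alpha^{T-1-t}$ and sum over $t$:
$$M_T+\sum_{t<T}\alpha^{T-1-t}\big(2\mathbb E\|\pi_t\|+c_2\eta M_t\big)\le\alpha^T+C(d\eta\nu^2+h^4).\tag{5}$$
With $C_1=2/c_2$, we have $\alpha^T\le n^{-2}$. This proves the first claim.

For the second, (3) gives
$$\Delta_{t+1}=(I-\eta H)\Delta_t-\eta\xi_t-\eta e_t-\pi_t,\qquad\|e_t\|\le C(\|\Delta_t\|^2+h^2).$$
Unroll this recursion. By (5), the terms involving $\Delta_0$, $e_t$ and $\pi_t$ have total expected norm at most $C(d\eta\nu^2+h^2+n^{-2})$. Each coordinate of $\eta\sum_t(I-\eta H)^{T-1-t}\xi_t$ is sub-Gaussian with variance proxy at most $\eta^2\nu^2\sum_{k\ge0}\alpha^{2k}\le C\eta\nu^2$. The expected maximum of their absolute values is therefore at most $C\sqrt{\eta\nu^2\ln d}$. □

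### A.2. Proofs of Theorems 3.3 and 3.4

**Theorem 3.3.** Runs on neighboring datasets agree until the differing record is used. That step separates them by at most $2\eta\kappa\sqrt d$. Since $\kappa^2d/(2h)=2/\eta$, Lemma 2.4 shows that later steps do not increase the distance. Lemma 2.3 gives privacy.

If $h>1$, then $\|\theta_n-\theta^*\|\le3\le C(d\ln n)/n$. Otherwise, apply Lemma 3.2. Each sample gradient is $x$ times a scalar in $[-1,1]$, so we may take $\nu\le C$. Also, $h^2\le h\le C(d\ln n)/n$. In both cases the final noise adds at most $C\sigma_0\eta\sqrt{d\ln d}$ to the expected error. □

**Theorem 3.4.** Take $\eta=\eta_0$, $h=1/n$ and $T=\lceil C_1(\ln n)/\eta_0\rceil$. Form $T$ disjoint blocks of $N=\lfloor n/T\rfloor$ records.

In round $t$, use $b=n$. Set $q_l=\nabla\ell_h(\theta_t;\cdot)/(\sigma_0\kappa\sqrt d)$ for $l$ in the current block, and $q_l=0$ otherwise. Multiply the message by $\sigma_0\kappa\sqrt d/N$ and use the result in a projected gradient step.

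Each record affects one message, conditionally on the earlier ones, and is charged at most $1/\sigma_0\le1$. Lemma 2.3 shows that the transcript is private. Lemma 3.2 applies with $\nu^2\le C/N+\kappa^2d\sigma_0^2/N^2$ and gives the bound. □

### A.3. Properties of the Hard Family

We have $|\psi'|\le C\omega f_0$, $|\psi''|\le C\omega^2f_0$ and $\int\psi'=0$. For small $c_0$, it follows that $f_a$ is a density with
$$f_0/2\le f_a\le1,\qquad|f_a'(u)|\le C(1+|u|)f_0(u).\tag{6}$$
Its cdf at zero is $r+a$. By (6), its $r$-th quantile $\tau_a$ satisfies $-Ca\le\tau_a\le-a$. In particular, $|\tau_a|\le1/2$ for small $c_0$.

The parameter of $P_{\beta,a}$ is $(\tau_a,0,\beta)$ if $j=1$, and $(\tau_a/2,\tau_a/2,\beta)$ if $j=2$. The constants so far depend only on $r$. Hence $P_{\beta,a}\in\mathcal P$ whenever $\|\beta\|\le1/2$. By Markov's inequality,
$$\gamma\{\|\beta\|>1/2\}\le4s^2\le1/16.\tag{7}$$

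The score of one record with respect to $\beta$ is $S(z)=-w\,(f_{a\iota}'/f_{a\iota})(y-\beta^\top w)$. By (6),
$$\mathbb ES=0,\qquad\mathbb ESS^\top\preceq CI_p.\tag{8}$$

### A.4. Proof of Lemma 3.7

**Step 1: privacy bounds the score.** Fix $\beta$ and a record index $l$. Let $M_z$ be the law of $o$ given $z_l=z$, and let $M=\mathbb E_zM_z$. Privacy gives $M_z\le e^\varepsilon M+\delta$ and $M\le e^\varepsilon M_z+\delta$ on every event. Clipping the density of $M_z$ relative to $M$ therefore gives
$$M_z=k(\cdot,z)M+\nu_z,\qquad e^{-\varepsilon}\le k\le e^\varepsilon,$$
where the signed measure $\nu_z$ has total absolute mass at most $2\delta$.

Let $V(o)$ be a vector with $\|V(o)\|\le\mathbb 1_{\mathcal A}(o)$. By (8),
$$\begin{aligned}\mathbb E[V(o)^\top S(z_l)]&=\int\mathbb E_z\big[(k(o,z)-1)V(o)^\top S(z)\big]\,M(do)+\mathbb E_z\int V^\top S(z)\,d\nu_z\\&\le C\varepsilon M(\mathcal A)+C\delta\sqrt p.\end{aligned}$$
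Put $\bar S=\mathbb E[\sum_lS(z_l)\mid o,\beta]$. Take $V$ in the direction of $\bar S$, sum over $l$, and average over $\beta$. For every event $\mathcal A$ determined by $(o,\beta)$, we obtain
$$\mathbb E[\mathbb 1_{\mathcal A}\|\bar S\|]\le Cn\big(\varepsilon\Pr[\mathcal A]+\delta\sqrt p\big).\tag{9}$$

**Step 2: isoperimetry.** Let $\Gamma_\beta(D)$ be the likelihood of the dataset and $\bar\Gamma(D)$ its prior average. For each fixed $\beta$, we have $g(o,\beta)=\mathbb E[\Gamma_\beta(D)/\bar\Gamma(D)\mid o]$. By (8) and Fubini's theorem, $g(o,\cdot)\in W^{1,1}(\gamma)$ almost surely, with $\nabla_\beta g=g\bar S$.

For $t\ge4^p$, Markov's inequality gives $\gamma\{g(o,\cdot)>t\}\le4^{-p}$. Apply (2) to $\phi=(g-t)^+$, which is at least $\frac12g\mathbb 1\{g>2t\}$. Averaging over $o$ gives
$$c\sqrt p\,\Pr[g>2t]\le\frac s{\sqrt p}\,\mathbb E\big[\mathbb 1\{g>t\}\|\bar S\|\big].$$
Since $sn\varepsilon/p\le3c_1$, a small enough $c_1$ and (9) yield
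$$\Pr[g>2t]\le\tfrac18\Pr[g>t]+Cn\delta.$$
Iterate this $p$ times, starting from $t=4^p$. □

### A.5. Proof of Lemma 3.8

Fix $D_{-i}$ and $z$, and generate the transcript with $z_i=z_0$. For each round $t$, we construct an entire function $L_t(\zeta)$ such that $L_t(1)$ is the conditional likelihood ratio of that round. We show that, for $|\zeta|\le2$,
$$\mathbb E[L_t(\zeta)\mid o_{<t}]=1,\qquad\mathbb E\big[|L_t(\zeta)-1|^2\mid o_{<t}\big]\le C\mu_t^2,\tag{10}$$
where $\mu_t$ is the charge of record $i$. Write
$$Z_\zeta(\xi,v)=\exp\big(\zeta\xi^\top v-\zeta^2v^\top v/2\big)=\varphi(\xi-\zeta v)/\varphi(\xi).$$

**Step 1: gradient rounds.** Put $v=q_i(z)-q_i(z_0)$, and let $S_B=\sum_{l\in B}q_l(z_l)$ with $z_i=z_0$. Define
$$L_t(\zeta)=\frac{\mathbb E_B\,\varphi(o_t-S_B-\mathbb 1\{i\in B\}\zeta v)}{\mathbb E_B\,\varphi(o_t-S_B)}.$$
The numerator integrates to one for every complex $\zeta$. This gives the first part of (10).

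Now let $B$ be uniform among batches containing $i$. Let $B'=B$ with probability $b/n$. Otherwise, obtain $B'$ by exchanging $i$ for a uniform index outside $B$. Then $B'$ is a uniform batch, and $e:=S_B-S_{B'}$ has norm at most 2. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb E\big[|L_t-1|^2\mid o_{<t}\big]&=\frac{b^2}{n^2}\int\frac{\big|\mathbb E[\varphi(o_t-S_B-\zeta v)-\varphi(o_t-S_B)]\big|^2}{\mathbb E\,\varphi(o_t-S_{B'})}\,do_t\\&\le\frac{b^2}{n^2}\sup_{\|e\|\le2}\mathbb E_\xi\Big[|Z_\zeta(\xi,v)-1|^2\exp\big(\xi^\top e+\|e\|^2/2\big)\Big].\end{aligned}$$
Since $\|v\|\le2$, we have $|Z_\zeta-1|\le C\|v\|\exp(C|N|)$ for a standard normal variable $N$. The last display is therefore at most $C(b/n)^2\|v\|^2\le C\mu_t^2$.

**Step 2: objective rounds.** Let $G$ be the gradient of the objective without its noise term. It is Lipschitz and strongly monotone, hence a bi-Lipschitz bijection. The message solves $G(o_t)=-\xi$. By change of variables, as in Kifer et al. (2012), its density is $\varphi(G)\det\nabla G$.

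Replacing $z_0$ by $z$ adds a vector $v$ to $G(o_t)$ and a matrix $W$ to $\nabla G(o_t)$, where
$$v=\phi_z'A(z)-\phi_{z_0}'A(z_0),\qquad W=\phi_z''A(z)A(z)^\top-\phi_{z_0}''A(z_0)A(z_0)^\top.$$
The derivatives are evaluated at $o_t^\top A(z)$ and $o_t^\top A(z_0)$, and second derivatives are set to zero where undefined. Define
$$L_t(\zeta)=Z_\zeta(-G(o_t),v)\,\det\big(I+\zeta\,\nabla G(o_t)^{-1}W\big).$$

The matrix $\nabla G^{-1}W$ has at most two nonzero eigenvalues, both in $[-\mu_t,\mu_t]$. Also, $\|v\|\le2\mu_t$. Although $v$ depends on $\xi$, the directions of $A(z)$ and $A(z_0)$ do not. Thus $|\xi^\top v|\le\mu_t(|N|+|N_0|)$ for two standard normal variables $N,N_0$. For $|\zeta|\le3$, this gives
$$|L_t(\zeta)-1|\le C\mu_t\exp\big(C(|N|+|N_0|)\big).$$
This proves the second part of (10). It also shows that the conditional mean of $L_t$ is analytic on $|\zeta|<3$.

For real $\zeta\in[0,1]$, $L_t(\zeta)$ is the likelihood ratio for the objective that gives weight $\zeta$ to $z$ and weight $1-\zeta$ to $z_0$. Its mean is then one. The identity theorem gives the first part of (10).

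**Step 3: truncation.** Put $L(\zeta)=\prod_tL_t(\zeta)$, so that $L(1)=L$. By (10), the partial products of $|L_t(\zeta)|^2e^{-C\mu_t^2}$ form a supermartingale. The budget on charges gives $\mathbb E|L(\zeta)|^2\le n^C$ for $|\zeta|\le2$.

Expand $L(\zeta)=\sum_kA_k\zeta^k$. Parseval's identity on $|\zeta|=2$ gives $\sum_k4^k\mathbb EA_k^2\le n^C$. Thus $\widetilde L=\sum_{k\le K}A_k$ has property 1 for some $K=O(\ln n)$.

Let $X(o,z)$ list the entries of all the vectors $v$ and matrices $W$. It has at most $m+m^2$ entries and does not depend on $D_{-i}$. For fixed $(o,D_{-i})$, our formulas express $L(\zeta)$ as an entire function of $\zeta X(o,z)$. Hence $A_k$ is a homogeneous polynomial of degree $k$ in $X(o,z)$.

Let $V_o$ be the span of the monomials of degree at most $K$ in $X(o,\cdot)$. Its dimension is at most $(1+m+m^2)^K\le e^{C\Lambda}$. This proves property 2. □

### A.6. Proof of Lemma 3.9

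**Step 1: near-orthogonality.** Write $\mathbf i=\sqrt{-1}$. Fix $t$ with $|t|\ge\omega/2$, and put $\chi_\beta(w)=e^{\mathbf it\beta^\top w}$. In $L_2$ of the uniform law on $\{\pm1\}^p$,
$$\langle\chi_\beta,\chi_{\beta'}\rangle=\prod_{l=1}^p\cos\big(t(\beta_l-\beta_l')\big).$$
We claim that, for every $\beta'$,
$$\gamma\big\{\beta:|\langle\chi_\beta,\chi_{\beta'}\rangle|>e^{-Q}\big\}\le64^{-p}.\tag{11}$$

The angles $t(\beta_l-\beta_l')$ are independent Gaussians with standard deviation $\sigma=|t|s/\sqrt p$. Modulo $\pi$, each has density at most $C(1+1/\sigma)$. Moreover, $\int_0^\pi|\cos u|^k\,du\le C/\sqrt k$. So for $k=C'(1+\sigma^{-2})$, with a large absolute constant $C'$, each factor has $k$-th absolute moment at most $1/200$.

Markov's inequality bounds the probability in (11) by $e^{kQ}200^{-p}$. For large absolute constants $C_3$ and $C_4$,
$$kQ\le p\,\big(C'/C_4+4C'/C_3^2\big)\le p.$$
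Since $e/200<1/64$, the claim follows.

**Step 2: differentiate in $a$.** Fix an event $\mathcal A$ for the transcript. Its probability is a polynomial in $a$, with derivative $\sum_iJ_i$, where
$$J_i=\mathbb E\Big[\mathbb 1_{\mathcal A}(o)\,\mathbb E_x\Big[\iota\int\psi'(y-\beta^\top w)\,L(o,D_{-i},(x,y))\,dy\Big]\Big].$$
In the outer expectation, $\beta\sim\gamma$, the records in $D_{-i}$ follow $P_{\beta,a}$, and $o$ is generated with $z_i=z_0$. The vector $x$ is independent of these variables. We show that $|J_i|\le C\omega n^{-2}$ uniformly in $a$. It suffices to fix $x_2$ and drop the factor $\iota$.

**Step 3: three negligible changes.** With $z_i=z_0$ fixed, the transcript is a private function of $D_{-i}$. Let $g$ be the corresponding posterior density, and let $\mathcal G=\{g(o,\beta)\le8^p\}$. Lemma 3.7 gives $\Pr[\mathcal G^c]\le Cn^{-2}$. Recall that $|\psi'|\le C\omega f_0$.

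- For fixed $\beta$, $D_{-i}$ and $z$, privacy gives $\mathbb E_o[L\mathbb 1_{\mathcal G^c}]\le e^\varepsilon\Pr_o[\mathcal G^c]+\delta$. Inserting $\mathbb 1_{\mathcal G}$ therefore changes $J_i$ by at most $C\omega n^{-2}$.
- We have $\mathbb E_oL=1$ and $\beta^\top w\sim N(0,s^2)$. By a Gaussian tail bound, restricting to $|y|\le n$ changes $J_i$ by at most $C\omega n^{-2}$.
- By Lemma 3.8, replacing $L$ by $\widetilde L$ changes $J_i$ by at most $C\omega n^{-3}$.

Let $t$ follow the equal mixture of $N(\omega,2)$ and $N(-\omega,2)$. Then $\psi'(u)=\mathbb E_t[\mathbf it\,e^{\mathbf itu}]$. Hence
$$|J_i|\le C\omega n^{-2}+\int_{-n}^n\mathbb E_t\big[|t|\,I(t,y)\big]\,dy,\qquad I(t,y):=\mathbb E\big[\mathbb 1_{\mathcal G}|\langle\widetilde L,\chi_\beta\rangle|\big].\tag{12}$$
Here $\widetilde L$ is viewed as a function of $w$, with $x_2$ and $y$ fixed.

**Step 4: project onto $V_o$.** Suppose $|t|\ge\omega/2$. Restrict the functions in $V_o$ to these values of $x_2$ and $y$. Let $P_o$ be the orthogonal projection onto their complex span. It has rank at most $R$, and it depends on neither $\beta$ nor $D_{-i}$. By the Cauchy–Schwarz inequality and Lemma 3.8,
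$$I(t,y)^2\le n^C\,\mathbb E\big[\mathbb 1_{\mathcal G}\|P_o\chi_\beta\|_{L_2}^2\big].$$

Put $\Sigma_o=\mathbb E[\mathbb 1_{\mathcal G}\chi_\beta\chi_\beta^*\mid o]$. Then
$$\mathbb E\big[\mathbb 1_{\mathcal G}\|P_o\chi_\beta\|_{L_2}^2\mid o\big]=\operatorname{tr}(P_o\Sigma_o)\le\sqrt R\,\|\Sigma_o\|_{\rm HS}.$$
The measure $d\gamma_o=\mathbb 1_{\mathcal G}\,g\,d\gamma$ has mass at most one and is at most $8^p\gamma$. By (11),
$$\|\Sigma_o\|_{\rm HS}^2=\iint|\langle\chi_\beta,\chi_{\beta'}\rangle|^2\,d\gamma_o(\beta)\,d\gamma_o(\beta')\le e^{-2Q}+8^{-p}\le2e^{-2Q}.$$
Since $R=e^{C\Lambda}$ and $Q=C_2\Lambda$, a large enough $C_2$ gives $I(t,y)\le n^{-3}$.

The event $|t|<\omega/2$ has probability at most $2e^{-\omega^2/16}\le n^{-3}$, because $\omega^2\ge\ln^2n$. On this event, use $I(t,y)\le\mathbb E|\widetilde L|\le2$. Since $\mathbb E|t|\le C\omega$, inequality (12) gives $|J_i|\le C\omega n^{-2}$.

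Finally, sum over $i$ and integrate over $a\in[0,\bar a]$. The probability of $\mathcal A$ changes by at most $C\bar a\omega/n\le C/n$. □

### A.7. Proofs of Theorem 3.5, Proposition 3.6 and Corollary 4.1

**Theorem 3.5.** Choose $\omega$ as in Lemma 3.9. The condition $d\ge C\Lambda$ ensures $p\ge C_4Q$. By A.3, $\theta_j^*=0$ when $a=0$, and $\theta_j^*\le-\bar a/2$ when $a=\bar a$.

The probabilities of $\{\widehat\theta_j\le-\bar a/4\}$ under the two hypotheses differ by at most $C/n$. Under one of them, therefore, $|\widehat\theta_j-\theta_j^*|\ge\bar a/4$ with probability at least $1/2-C/n$. By (7), this event and $P_{\beta,a}\in\mathcal P$ hold together with probability at least $1/4$. Some member of $\mathcal P$ thus has expected error at least
$$\frac{\bar a}{16}=\frac{c_0s^2}{16C_3^2Q}\ge\frac{c\rho^2}\Lambda.\qquad\square$$

**Proposition 3.6.** Take $a=0$. A ball of radius $c's$ has $\gamma$-measure at most $(Cc')^p$, since the measure is at most the volume times the maximal density. Let $\widehat\beta$ be the last $p$ coordinates of the estimate. For small $c'$, Lemma 3.7 gives
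$$\Pr\big[\|\widehat\beta-\beta\|\le c's\big]\le8^{-p}+Cn\delta+(8Cc')^p\le\tfrac12.$$
Together with (7), this proves the Euclidean bound. The other bound follows from $\|\cdot\|_\infty\ge\|\cdot\|_2/\sqrt d$. □

**Corollary 4.1.** The condition $d\ge n\varepsilon^2$ gives $n^{-1/2}\le\sqrt d/(n\varepsilon)$ and $d/n\le\rho^2$. If also $d\le\varepsilon^{-2}$, then $d/n\le\sqrt d/(n\varepsilon)$. The upper bounds now follow from Theorems 3.3 and 3.4.

Proposition 3.6 gives the lower bound $c\sqrt d/(n\varepsilon)$ for both classes. For GO protocols, $\Lambda\le(k+1)\ln^2n$. If $d\ge C\Lambda$, Theorem 3.5 gives the further lower bound $c\rho^2/\Lambda$. Otherwise, $\rho^2/\Lambda\le C\rho/d\le C\sqrt d/(n\varepsilon)$, so Proposition 3.6 already gives it. □
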